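# DIMENSION-FREE EFFICIENT CREDIBLE INTERVALS FOR MONOTONE SIMULATIONS WITH STRONG POSITIVE FACTOR STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation may have far more dependent inputs than there are real-world observations. We study Gaussian copula factor input models with unknown loadings and arbitrary unknown continuous marginals. We construct a credible interval for the mean output that has asymptotically exact coverage and attains the semiparametric efficiency bound, with no relation imposed between the input dimension and the sample size. We assume a known number of strong factors with bounded loadings, a fixed run length, slightly more than two output moments, a nondegenerate efficiency bound, and bounded total influence of the inputs. The last condition holds for every monotone simulation, continuous or not, when some direction of the factors raises all inputs at a rate bounded below. We prove a matching lower bound. In this setting, empirical marginals can give inconsistent performance estimates even with the true correlation matrix. If a weak factor is allowed, no estimator is uniformly efficient.

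## 1 INTRODUCTION

An interval for the performance of a stochastic system should reflect the error in the estimated input model. It should also be as short as the data permit. Both requirements become harder to meet when the inputs are numerous and dependent, as are the task durations of a large project or the demands across a supply network.

Xie, Li, and Sun (2015) addressed such systems with the Gaussian copula factor model of Murray et al. (2013) and the extended rank likelihood of Hoff (2007). They expected a few common factors to sharpen performance estimates as the dimension grows. In fixed dimension, they proved that their credible interval (CrI) shrinks to the true mean response. Their procedure treats the empirical marginals as exact, and they left marginal uncertainty to later work. Their experiments showed better estimates of the correlation matrix, but no clear gain for system performance. How much can factor structure reduce the uncertainty about performance, and can a valid interval realize that gain when the dimension is large?

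Existing results answer parts of this question. Biller and Corlu (2011) treat correlated inputs with parametric marginals. Resampling (Barton and Schruben 2001) and empirical likelihood (Lam and Qian 2017) can be applied to whole input vectors, but then make no use of the copula. For Gaussian copulas of fixed dimension, efficiency theory for the copula parameter was developed by Klaassen and Wellner (1997), Hoff, Niu, and Wellner (2014), and Segers, van den Akker, and Werker (2014). Fan and Joe (2022) study recovery of the factors as the dimension grows. The closest result is that of Chen, Fan, and Tsyrennikov (2006), whose sieve estimator is efficient for smooth functionals, in fixed dimension and with smooth marginal densities.

We obtain efficiency uniformly over the dimension, the marginals and a large class of simulation models. The starting point is that a positive common factor bounds the total influence of the inputs on a monotone output. Functions of bounded total influence are close to functions of a few variables. This is the junta theorem of Friedgut (1998), with continuous versions due to Keller, Mossel, and Sen (2012), Austin (2016), and Bouyrie (2017). Biau (2026) uses it for monotone regression. We show that, with strong factors, a few inputs also carry almost all the variance reduction that the copula model offers, and that a pilot simulation can find them.

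The paper makes three contributions.

First, we construct a CrI with asymptotically exact coverage and efficient width, and prove a Bernstein–von Mises theorem for it (Theorem 1). The assumptions are those of Section 2 and a nondegenerate efficiency bound. The dimension may grow arbitrarily fast. Our posterior is a calibrated Bayesian bootstrap, so it differs from the rank likelihood posterior.

Second, we prove a lower bound that remains valid as the dimension grows (Theorem 2), and give an explicit formula for the efficient variance in high dimension.

Third, we show that empirical marginals can be inconsistent under our assumptions (Proposition 1), and that the strength of the factors cannot be dropped from them (Proposition 2).

Section 2 formulates the problem. Section 3 develops the procedure and its theory, Section 4 studies examples, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

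The number of factors $k$ and the run length $T$ are fixed and known. An input vector $\mathbf X\sim F$ in $\mathbb R^d$ has the form

$$X_j=f_j(M_j),\qquad \mathbf M=\Lambda\boldsymbol\eta+\mathbf e,\qquad (\boldsymbol\eta,\mathbf e)\sim \mathrm N_{k+d}(\mathbf 0,\mathbf I).$$

The rows $\boldsymbol\lambda_j^\top$ of $\Lambda$ and the strictly increasing functions $f_j$ are unknown. This allows all continuous marginals. Put $\psi_j=1/(1+|\boldsymbol\lambda_j|^2)$ and $Z_j=\sqrt{\psi_j}M_j$, so that $Z_j$ is standard normal. We observe $m$ independent input vectors.

One replication returns

$$Y=G(\mathbf X_1,\ldots,\mathbf X_T,U)=u(\mathbf M_1,\ldots,\mathbf M_T,U),$$

where the $\mathbf X_t$ are independent draws from $F$ and $U$ is an independent seed. We can evaluate the Borel function $G$ at chosen inputs and seeds. The target is $\mu(F)=\mathrm E Y$. Its nonparametric influence function is

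$$h(\mathbf x)=\sum_{t=1}^T\big(\mathrm E[Y\mid \mathbf X_t=\mathbf x]-\mu(F)\big).$$

We also regard $h$ as a function of $(\boldsymbol\eta,\mathbf e)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\phi,\Phi$ for the standard normal density and distribution function.

For an integer $L\ge1$, which the procedure need not know, consider three conditions.

**(C1) Strong factors.** All $|\boldsymbol\lambda_j|\le L$, and $\sum_{j\notin A}\boldsymbol\lambda_j\boldsymbol\lambda_j^\top\succeq(d/L)\mathbf I$ whenever $|A|\le k+1$.

**(C2) Moments.** $\mathrm E|G(\mathbf X_{i_1},\ldots,\mathbf X_{i_T},U)|^{2+1/L}\le L$ for all $i_1,\ldots,i_T\in\{1,\ldots,T\}$.

**(C3) Bounded total influence.** $\sum_{t,j}\mathrm E|\partial u/\partial M_{tj}|\le L$.

In (C3), $u(\cdot,U)$ is locally of bounded variation and its derivatives are measures, so jumps are allowed. The expectation integrates the Gaussian density against their total variation and then averages over $U$.

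Let $\mathscr P_L$ contain all pairs $(F,G)$, of all dimensions, that satisfy (C1)–(C3). Let $\mathscr Q_L$ contain those that satisfy (C1) and (C2).

To define the efficiency bound, let $H_r$ be the orthonormal Hermite polynomials. Let $\mathcal S$ be the closed span of the following functions, for $a\le b\le k$, $j\le d$ and $r\ge2$:

$$\eta_a,\quad \eta_a\eta_b-\delta_{ab},\quad e_j,\quad e_j\eta_a,\quad e_j^2-1,\quad s_{jr}=e_jH_r(Z_j)-\sqrt{\psi_j}H_r'(Z_j). \tag{1}$$

If $\boldsymbol\eta$ were observed, these would span the scores for its mean and covariance, the loadings and the $f_j$. Their conditional expectations given $\mathbf X$ are scores of the input model.

Recall that the $r$th Wiener chaos consists of the polynomials of degree $r$ in $(\boldsymbol\eta,\mathbf e)$ that are orthogonal to all polynomials of lower degree. Gaussian integration by parts shows that $s_{jr}$ lies in chaos $r+1$, has conditional mean zero given $\boldsymbol\eta$, and satisfies $\|s_{jr}\|^2=1+r\psi_j$. The functions in (1) are therefore orthogonal. With $\Pi$ denoting orthogonal projection, $V^\circ=\|\Pi_{\mathcal S}h\|^2$ equals

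$$
\begin{aligned}
V^\circ={}&|\mathrm E h\boldsymbol\eta|^2+\tfrac12\|\mathrm E h\boldsymbol\eta\boldsymbol\eta^\top\|_F^2\\
&+\sum_{j=1}^d\Big\{(\mathrm E he_j)^2+|\mathrm E he_j\boldsymbol\eta|^2+\tfrac12(\mathrm E he_j^2)^2+\sum_{r\ge2}\frac{(\mathrm E hs_{jr})^2}{1+r\psi_j}\Big\}.
\end{aligned}\tag{2}
$$

For $J\subset[d]=\{1,\ldots,d\}$, let $\mathcal W_J$ be the space of centered, square integrable functions of $\mathbf X_J$ that are orthogonal to $\mathcal S$. We call them *controls*. Let $\mathcal W_{J,R}$ contain the controls that are polynomials of degree at most $R$ in $\mathbf Z_J$. The constraints with $j\notin J$ hold automatically, so this polynomial space depends only on $\Lambda_J$. Projection on a chaos commutes with conditioning on $\mathbf X_J$ and preserves $\mathcal S$, so it also preserves $\mathcal W_J$. Define

$$h^*=h-\Pi_{\mathcal W_{[d]}}h,\quad V=\|h^*\|^2,\qquad h_{J,R}=h-\Pi_{\mathcal W_{J,R}}h,\quad V_{J,R}=\|h_{J,R}\|^2.$$

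Thus $h^*$ is the projection of $h$ on the closed span of the scores of the input model, and $V$ is the efficiency bound. Since $\mathcal W_{J,R}\subset\mathcal W_{[d]}\subset\mathcal S^\perp$,

$$V^\circ\le V\le V_{J,R}\le\|h\|^2,\quad \|h_{J,R}-h^*\|^2=V_{J,R}-V,\quad \|h^*-\Pi_{\mathcal S}h\|^2=V-V^\circ. \tag{3}$$

Driving the simulation with the raw data gives asymptotic variance $\|h\|^2/m$. Our goal is $V/m$, uniformly over $\mathscr P_L$. We will select a small set $J$ and reweight the observed vectors so that the estimated controls on $J$ have mean zero.

## 3 A DIMENSION-FREE BAYESIAN FRAMEWORK

Section 3.1 shows that a small set of inputs suffices, and Section 3.2 finds one. Section 3.3 constructs the posterior for the input model. Section 3.4 gives the CrI and the main theorem, and Section 3.5 proves optimality.

### 3.1 Reduction to a Few Inputs

The first lemma is a Gaussian counterpart of Russo's formula. It shows that monotonicity can replace (C3), after enlarging $L$.

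**Lemma 1** Suppose that $u(\cdot,U)$ is nondecreasing in every coordinate, $\|Y\|<\infty$, and $\boldsymbol\lambda_j^\top\mathbf v\ge c>0$ for some unit vector $\mathbf v$ and all $j$. Then the sum in (C3) is at most $\sqrt T\|Y\|/c$.

*Proof:* The derivatives of $u$ are nonnegative measures, so integration by parts gives $\mathrm E|\partial u/\partial M_{tj}|=\mathrm E Ye_{tj}$. The centered variable $\mathbf v^\top\boldsymbol\eta_t-\sum_j(\boldsymbol\lambda_j^\top\mathbf v)e_{tj}$ is uncorrelated with $\mathbf M_t$, and hence independent of $Y$. Therefore

$$c\sum_{t,j}\mathrm E Ye_{tj}\le \mathrm E\Big[Y\sum_t\mathbf v^\top\boldsymbol\eta_t\Big]\le\sqrt T\|Y\|.\qquad\square$$

This covers, for example, the failure indicator of any coherent system and the lateness indicator of any project network. Without monotonicity or a sign condition, (C3) holds whenever $u$ is $L$-Lipschitz for the maximum norm.

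The next two lemmas assume only (C2), (C3) and $\max_j|\boldsymbol\lambda_j|\le L$. Lemma 2 is a version of the junta theorem, and its proof follows Austin (2016) and Bouyrie (2017). Let $\mathrm E_j$ denote integration over $e_j$.

**Lemma 2** For each $\varepsilon>0$ there are $R<\infty$ and $\delta>0$, depending only on $(\varepsilon,k,T,L)$, with the following property. There are a set $J_0$ of size at most $R$ and a centered polynomial $g(\boldsymbol\eta,\mathbf e_{J_0})$ of degree at most $R$ such that

$$\|h-g\|\le\varepsilon,\qquad \|g\|\le\|h\|,\qquad \|h-\mathrm E_jh\|\ge\delta\ \text{ for all }j\in J_0.$$

*Proof:* Put $I_j=\mathrm E|\partial h/\partial e_j|$, so that $\sum_jI_j\le L$. Let $b$ be $h$ clipped to $[-A,A]$. By (C2), $\|h-b\|$ is uniformly small for large $A$. Clipping does not increase influences. Since $\nabla_{\boldsymbol\eta}h=\Lambda^\top\nabla_{\mathbf e}h$, we have $\mathrm E|\nabla b|\le(1+kL)L$.

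Let $P_t$ be the Ornstein–Uhlenbeck semigroup in $(\boldsymbol\eta,\mathbf e)$. The inequality $\mathrm E|b-P_tb|\le\sqrt{2t}\,\mathrm E|\nabla b|$ (Ledoux 1994) gives

$$\|b-P_{2t}b\|^2\le4A\sqrt t\,(1+kL)L.$$

Mehler's formula gives $|\partial_{e_j}P_tb|\le A/\sqrt t$ and $\mathrm E|\partial_{e_j}P_tb|\le I_j$. Also $\partial_{e_j}P_{2t}b=e^{-t}P_t\partial_{e_j}P_tb$, and $P_t$ is a contraction from $L^p$ to $L^2$ for $p=1+e^{-2t}$ (Nelson 1973). Let $J_1=\{j:I_j\ge\tau\}$, a set of size at most $L/\tau$. By the Gaussian Poincaré inequality,

$$\mathrm E\operatorname{Var}(P_{2t}b\mid\boldsymbol\eta,\mathbf e_{J_1})\le\sum_{j\notin J_1}\|\partial_{e_j}P_{2t}b\|^2\le(A/\sqrt t)^{2-2/p}\,\tau^{2/p-1}L.$$

The part of $P_{2t}b$ in chaoses above $R$ has norm at most $Ae^{-2tR}$.

Choose $A$, $t$, $\tau$ and $R\ge L/\tau$, in that order. We can then ensure that the projection $g_1$ of $h$ on polynomials of degree at most $R$ in $(\boldsymbol\eta,\mathbf e_{J_1})$ is within $\varepsilon/2$ of $h$.

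Put $\delta=\varepsilon/(2R)$. Obtain $J_0$ by deleting from $J_1$ each $j$ with $\|h-\mathrm E_jh\|<\delta$, and obtain $g$ by applying these $\mathrm E_j$ to $g_1$. All these projections commute, so each deletion changes the polynomial by at most $\delta$ in norm. □

The polynomial $g$ involves unobserved variables. The next lemma replaces them by observed ones while keeping exact orthogonality to $\mathcal S$.

**Lemma 3** Take $\varepsilon,R,J_0$ from Lemma 2. There is $\kappa=\kappa(R,k,T,L)$ such that, if $J\supset J_0$ and $\sum_{j\in J}\boldsymbol\lambda_j\boldsymbol\lambda_j^\top\succeq K\mathbf I$ with $K\ge\kappa$, then

$$\sqrt{V_{J,R}}\le\sqrt{V^\circ}+\varepsilon+\kappa K^{-1/2}.$$

In particular, $V-V^\circ\to0$ uniformly as the smallest eigenvalue of $\Lambda^\top\Lambda$ tends to infinity.

*Proof:* We first prove that, for every $J$, every $r\ge2$ and every $s=\sum_{j\in J}c_js_{jr}$,

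$$\|s\|^2\le(2+L^2)\,\|\mathrm E[s\mid\mathbf X_J]\|^2. \tag{4}$$

Let $\Omega=(\mathbf I+\Lambda_J\Lambda_J^\top)^{-1}$ and $a_j(M_j)=c_jH_r(Z_j)$. Since $\mathrm E[\mathbf e_J\mid\mathbf X_J]=\Omega\mathbf M_J$, we have $\mathrm E[s\mid\mathbf X_J]=\mathbf a^\top\Omega\mathbf M_J-\sum_ja_j'$. Two integrations by parts give

$$\|\mathrm E[s\mid\mathbf X_J]\|^2=\mathrm E\,\mathbf a^\top\Omega\mathbf a+\sum_j\mathrm E(a_j')^2\ge\sum_jc_j^2r\psi_j.$$

As $\|s\|^2=\sum_jc_j^2(1+r\psi_j)$, this proves (4).

The function $g^\perp=g-\Pi_{\mathcal S}g$ is a centered polynomial in $(\boldsymbol\eta,\mathbf e_{J_0})$ with degree at most $R$ and bounded coefficients. It is within $\varepsilon$ of $h-\Pi_{\mathcal S}h$. It suffices to show that it is within $O(K^{-1/2})$ of $\mathcal W_{J,R}$.

Consider the polytope of $\mathbf x\in[0,1]^{J\setminus J_0}$ with $\sum_j(x_j-\frac12)\boldsymbol\lambda_j\boldsymbol\lambda_j^\top=0$. A vertex has at most $k^2$ fractional entries. For large $K$, its zeros and its ones give two disjoint groups, each with $\sum\boldsymbol\lambda_j\boldsymbol\lambda_j^\top\succeq(K/3)\mathbf I$. The least squares factor score (Bartlett 1937) from group $i$ is $\boldsymbol\eta+\boldsymbol\zeta_i$. Here $\boldsymbol\zeta_i$ is linear in that group's noises and has covariance at most $(3/K)\mathbf I$. Both $\boldsymbol\eta+\boldsymbol\zeta_i$ and $e_j-\boldsymbol\lambda_j^\top\boldsymbol\zeta_i$, for $j\in J_0$, are linear in $\mathbf M_J$.

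We treat $g^\perp$ one chaos at a time. Its first chaos vanishes. Its second is a combination of products $e_je_l$ with $j\ne l$. Replace each by

$$(e_j-\boldsymbol\lambda_j^\top\boldsymbol\zeta_1)(e_l-\boldsymbol\lambda_l^\top\boldsymbol\zeta_2).$$

This contains only products of distinct noises, so it is a control. The error is $O(K^{-1/2})$.

Now let $\gamma$ be the component of $g^\perp$ in chaos $r+1\ge3$, and put $\bar\gamma=\mathrm E[\gamma\mid\mathbf X_J]$. Substituting $\boldsymbol\eta+\boldsymbol\zeta_1$ and $e_j-\boldsymbol\lambda_j^\top\boldsymbol\zeta_1$ into $\gamma$ shows that $\|\gamma-\bar\gamma\|=O(K^{-1/2})$. Let $\bar s=\mathrm E[s\mid\mathbf X_J]$, with $s$ as in (4), be the projection of $\bar\gamma$ on the span of the $\mathrm E[s_{jr}\mid\mathbf X_J]$. Then $\bar\gamma-\bar s\in\mathcal W_{J,R}$. Since $\gamma\perp s$,

$$\|\bar s\|^2=\langle\bar\gamma-\gamma,s\rangle\le\sqrt{2+L^2}\,\|\bar\gamma-\gamma\|\,\|\bar s\|.$$

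Hence $\|\bar s\|=O(K^{-1/2})$, as required. The last assertion follows from (3) with $J=[d]$. □

### 3.2 Screening by a Pilot Simulation

Let $n\ge4$ be a tuning integer, and set aside $n(T+1)$ observations. The first $n$ are *reference rows*. The *test values* of input $j$ are its values in these rows, excluding the smallest and the largest. The other $nT$ observations, with $n$ independent seeds, form $n$ *base runs*.

Flag input $j$ if, for some base run and some $t$, substituting two test values for $X_{tj}$ gives outputs that differ by at least $1/n$. The seed and all other inputs stay fixed. This takes at most $n^2Td$ evaluations. If there are more than $2^n$ flags, discard them all. Let $J$ consist of the retained flags and $\min(n,d)$ indices sampled uniformly without replacement.

Call $J$ *regular* if $\sum_{j\in J\setminus A}\boldsymbol\lambda_j\boldsymbol\lambda_j^\top\succeq\mathbf I/L$ whenever $|A|\le k+1$.

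**Lemma 4** As $n\to\infty$, $\mathrm P(J\text{ is regular})\to1$ uniformly over $\mathscr Q_L$, and $V_{J,n}-V\to0$ in probability uniformly over $\mathscr P_L$.

*Proof:* If $d\le n$, then $J=[d]$ is regular. Moreover, $V_{J,n}-V$ is at most the squared norm of the part of $h$ in chaoses above $n$. Under (C3), this is uniformly small by Lemma 2.

Suppose $d>n$. The average of $\boldsymbol\lambda_j\boldsymbol\lambda_j^\top$ over the sampled indices has mean at least $\mathbf I/L$ and mean squared Frobenius deviation at most $L^4/n$. With probability at least $1-4L^6/n$, therefore,

$$\sum_{j\in J}\boldsymbol\lambda_j\boldsymbol\lambda_j^\top\succeq\frac{n}{2L}\mathbf I.$$

For large $n$ this implies regularity. By Lemma 3, it remains to show under (C3) that $\mathrm P(J\supset J_0)\to1$ uniformly, for each fixed $\varepsilon$.

*There are few flags.* Let $\mathcal E$ be the event that all pilot factor vectors have norm at most $\log n$, so that $\mathrm P(\mathcal E)\to1$. Condition on factors in $\mathcal E$ and put $a=L\log n$. A point $z$ lies in the latent range of the test values of input $j$ only if at least two reference values lie on each side of it. This has probability at most

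$$n^2\Phi(a-|z|)^2\le3n^2e^{4a^2}\phi(|z|+a).$$

For $x=|z|-a\ge0$, the inequality follows from $\Phi(-x)^2\le e^{-x^2}$ and $(x+2a)^2/2\le x^2+4a^2$. For $x<0$, its right side exceeds $n^2$.

In each base run, the conditional density of $M_{tj}$ at $z$ is at least $\phi(|z|+a)$. The spread of the outputs over the test values is almost surely at most the variation of $u$ in $M_{tj}$ over their range. Its expectation on $\mathcal E$ is thus at most $3n^2e^{4a^2}\mathrm E|\partial u/\partial M_{tj}|$. Markov's inequality, summed over runs, $t$ and $j$, gives

$$\mathrm E[\text{number of flags};\,\mathcal E]\le3Ln^4e^{4L^2\log^2n}=o(2^n).$$

This bound does not involve $d$.

*Each $j\in J_0$ is flagged.* Since $\|h-\mathrm E_jh\|\ge\delta$, resampling $e_{tj}$ for some $t$ gives an output $Y'$ with $\|Y-Y'\|\ge\delta/T$. By (C2), there are $c,A>0$, depending only on $(\delta,T,L)$, such that

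$$\mathrm P\big(|Y-Y'|\ge c,\ |M_{tj}|\le A,\ |M_{tj}'|\le A\big)\ge c.$$

Given the factors, the other noises and the seed, $(M_{tj},M'_{tj})$ has density at most one. Two latent reference values have joint density at least some $c'(A,L)>0$ on $[-A,A]^2$.

Pair base run $i\le n/2$ with reference rows $2i-1$ and $2i$. Independently over $i$, with probability at least $cc'$, both latent values lie in $[-A,A]$ and the two outputs differ by at least $c$. With probability tending to one, the extreme reference values of input $j$ lie below $-A$ and above $A$, so these two values are test values. A union bound over $J_0$ completes the proof. □

### 3.3 Bayesian Quantification for Marginal and Dependence Uncertainty

We will have $n=o(m)$, and we continue to write $\mathbf X_1,\ldots,\mathbf X_m$ for the observations outside the pilot. They are independent of $J$.

For $j\in J$, form the normal scores $\widehat Z_{ij}=\Phi^{-1}(\operatorname{rank}(X_{ij})/(m+1))$. Estimate the standardized loadings $\boldsymbol\beta_j=\sqrt{\psi_j}\boldsymbol\lambda_j$ by minimizing

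$$\sum_{j\ne l\in J}\Big(\frac1m\sum_i\widehat Z_{ij}\widehat Z_{il}-\boldsymbol\beta_j^\top\boldsymbol\beta_l\Big)^2\quad\text{over }|\boldsymbol\beta_j|\le1.$$

Let $\widehat{\mathbf w}$ be a basis of $\mathcal W_{J,n}$ at the fitted loadings. Computing it requires only Gaussian moments and linear algebra. Put $\widehat{\mathbf w}_i=\widehat{\mathbf w}(\widehat{\mathbf Z}_i)$.

Given weights $D_i=E_i/\sum_lE_l$, define

$$
\begin{gathered}
\bar{\mathbf w}=\sum_iD_i\widehat{\mathbf w}_i,\qquad
\mathbf S=\sum_iD_i(\widehat{\mathbf w}_i-\bar{\mathbf w})(\widehat{\mathbf w}_i-\bar{\mathbf w})^\top,\\
\pi_i=D_i(1+\rho_i),\qquad \rho_i=-\bar{\mathbf w}^\top\mathbf S^{-1}(\widehat{\mathbf w}_i-\bar{\mathbf w}).
\end{gathered}\tag{5}
$$

Then $\sum_i\pi_i=1$ and $\sum_i\pi_i\widehat{\mathbf w}_i=0$. The weights do not depend on the choice of basis. If a step is undefined or $\max_i|\rho_i|>1$, set $\pi_i=D_i$. Thus $0\le\pi_i\le2D_i$ always.

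The input model is $\sum_i\pi_i\delta_{\mathbf X_i}$, which retains all $d$ coordinates. With $E_i=1$ we call it $\widehat F$ and put $\widehat\mu=\mu(\widehat F)$. With independent standard exponential $E_i$ we call it a posterior draw $\tilde F$.

This combines the Bayesian bootstrap (Rubin 1981) with linear calibration (Deville and Särndal 1992). Kitamura and Otsu (2011) use a related projection of a nonparametric prior. Approaching efficiency through a growing list of moment conditions goes back to Chamberlain (1987).

In Lemmas 5 and 6, $n$ is fixed and $m\to\infty$. We consider any sequence in $\mathscr Q_L$ with deterministic regular sets $J$ such that $|J|$ is constant and $\Lambda_J$ converges. The symbol $\ell_m$ denotes a power of $\log m$ that may change from line to line.

**Lemma 5** There are choices of $\widehat{\mathbf w}$ and of a basis $\mathbf w$ of the true $\mathcal W_{J,n}$ such that the coefficients of $\mathbf w$ converge, its covariance has a nonsingular limit, and, with $\mathbf w_i=\mathbf w(\mathbf Z_i)$,

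$$\sum_i(\widehat{\mathbf w}_i-\mathbf w_i)=o_p(\sqrt m),\qquad \sum_i|\widehat{\mathbf w}_i-\mathbf w_i|^2=o_p(m),\qquad \max_i|\widehat{\mathbf w}_i|=O_p(\ell_m).$$

*Proof:* *Normal scores.* We extend an argument that Hoff, Niu, and Wellner (2014) use for quadratic forms. For a polynomial $p$ with bounded degree and coefficients, define polynomials $q_j$ by $q_j'(z)=\mathrm E[\partial_jp(\mathbf Z)\mid Z_j=z]$ and $\mathrm Eq_j(Z_j)=0$. Put $p_0(\mathbf z)=p(\mathbf z)-\sum_jq_j(z_j)$. We claim that

$$\sum_ip(\widehat{\mathbf Z}_i)=\sum_ip_0(\mathbf Z_i)+O_p(\ell_m). \tag{6}$$

The sum $\sum_iq_j(\widehat Z_{ij})$ is deterministic. Comparison with $m\int_0^1q_j(\Phi^{-1}(x))\,dx=0$ shows that it is $O(\ell_m)$.

Next expand $p_0(\widehat{\mathbf Z}_i)$ around $\mathbf Z_i$. By de Wet and Venter (1972), $\sum_i(\widehat Z_{ij}-Z_{ij})^2=O_p(\log m)$. All arguments are $O_p(\ell_m)$ uniformly in $i$, so the quadratic remainders sum to $O_p(\ell_m)$. Given column $j$, the terms $\partial_jp_0(\mathbf Z_i)(\widehat Z_{ij}-Z_{ij})$ are independent and centered, with total variance $O_p(\ell_m)$. This proves (6).

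*Loadings.* Let $\Theta=(\boldsymbol\beta_j^\top\boldsymbol\beta_l)_{j,l\in J}$. By (6) and the definition of the fit, the off-diagonal entries of $\widehat\Theta-\Theta$ are $O_p(m^{-1/2})$. Regularity implies the condition of Anderson and Rubin (1956): for each $j$ there are disjoint $k$-sets $A,A'\subset J\setminus\{j\}$ whose limiting loading matrices are invertible. The identity

$$\Theta_{jj}=\Theta_{jA}\Theta_{A'A}^{-1}\Theta_{A'j}$$

also holds for $\widehat\Theta$ with probability tending to one, and gives the same rate on the diagonal. Up to rotation, the standardized loading matrix is $\Theta_{JA}\Theta_{AA}^{-1/2}$. Rotations do not change the controls, so we may assume $\widehat{\boldsymbol\beta}-\boldsymbol\beta=O_p(m^{-1/2})$.

*Continuity of the control space.* The space $\mathcal W_{J,n}$ is the kernel of a matrix of Gaussian moments that is continuous in the loadings. We check that its dimension is locally constant. It has no first chaos. In each chaos of order at least three, it has codimension $|J|$ by (4).

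Its second chaos corresponds to the symmetric matrices $Q$ with $Q\Lambda_J=0$ and zero diagonal. With $j,A,A'$ as above, choose $\mathbf x,\mathbf y\in\ker\Lambda_J^\top$ supported on $\{j\}\cup A$ and $\{j\}\cup A'$, with $x_j=y_j=1$. The diagonal of $(\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top)/2$ is the $j$th unit vector. Hence the $|J|$ diagonal constraints are independent on $\{Q:Q\Lambda_J=0\}$, a space of constant dimension.

There is therefore a local basis $\Gamma(\boldsymbol\beta)\mathbf p$, where $\mathbf p$ lists the monomials and $\Gamma$ is continuous. Take $\mathbf w=\Gamma(\boldsymbol\beta)\mathbf p$ and $\widehat{\mathbf w}=\Gamma(\widehat{\boldsymbol\beta})\mathbf p$. All assertions except the first displayed one follow.

*Orthogonality.* Let $w$ be a component of $\mathbf w$. For every polynomial $a$, the function $e_ja(M_j)-a'(M_j)$ belongs to $\mathcal S$. Integration by parts gives $\mathrm E[a(M_j)\partial_jw]=0$, so every $q_j$ associated with $w$ vanishes.

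Orthogonality to $e_j\eta_a$ and $e_j^2-1$ similarly gives $\mathrm E[\eta_a\partial_jw]=\mathrm E[e_j\partial_jw]=0$. Since $Z_j=\boldsymbol\beta_j^\top\boldsymbol\eta+(1-|\boldsymbol\beta_j|^2)^{1/2}e_j$, the mean of the fixed polynomial $w$ has zero derivative at the true loadings. Its mean under the fitted loadings is thus $\mathrm E_{\widehat{\boldsymbol\beta}}w=O_p(1/m)$.

By (6), $\Delta=m^{-1}\sum_i\mathbf p(\widehat{\mathbf Z}_i)-\mathrm E_{\widehat{\boldsymbol\beta}}\mathbf p$ is $O_p(m^{-1/2})$. Since $\mathrm E_{\widehat{\boldsymbol\beta}}\widehat{\mathbf w}=0$,

$$\frac1m\sum_i\widehat{\mathbf w}_i=\Gamma(\widehat{\boldsymbol\beta})\Delta=\Gamma(\boldsymbol\beta)\Delta+o_p(m^{-1/2})=\frac1m\sum_i\mathbf w_i+o_p(m^{-1/2}).\qquad\square$$

**Lemma 6** For either choice of the $E_i$,

$$\mu\Big(\sum_i\pi_i\delta_{\mathbf X_i}\Big)-\mu(F)=\sum_iD_ih_{J,n}(\mathbf X_i)+o_p(m^{-1/2}). \tag{7}$$

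*Proof:* For fixed numbers $x_i$, the sum $\sum_iD_ix_i$ has mean $m^{-1}\sum_ix_i$ and variance at most $m^{-2}\sum_ix_i^2$. Lemma 5 therefore gives $\bar{\mathbf w}=\sum_iD_i\mathbf w_i+o_p(m^{-1/2})$. Together with (C2) and the law of large numbers, it also gives

$$\mathbf S=\mathrm E\mathbf w\mathbf w^\top+o_p(1),\qquad \sum_iD_i(\widehat{\mathbf w}_i-\bar{\mathbf w})h(\mathbf X_i)=\mathrm E\mathbf wh+o_p(1).$$

Hence $\max_i|\rho_i|=O_p(\ell_m/\sqrt m)$, and by (5),

$$\sum_i\pi_ih(\mathbf X_i)=\sum_iD_ih_{J,n}(\mathbf X_i)+o_p(m^{-1/2}).$$

Write the Hoeffding decomposition of $\mathrm E_UG$ as $\sum_{A\subset[T]}G_A$. Each $G_A$ integrates to zero in each of its arguments. By (C2), it has bounded second moments even when arguments repeat. Under the weighted input model, the empty set contributes $\mu(F)$ and the singletons contribute $\sum_i\pi_ih(\mathbf X_i)$.

For $|A|\ge2$, expand $\prod_{t\in A}(1+\rho_{i_t})$. The term with factors $\rho$ in positions $A'\subset A$ is bounded by

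$$\max_i|\rho_i|^{|A'|}\sum_{(i_t)_{t\in A'}}\Big|\sum_{(i_t)_{t\in A\setminus A'}}\prod_{t\in A}D_{i_t}\;G_A\big((\mathbf X_{i_t})_{t\in A}\big)\Big|.$$

Replacing $D_i$ by $E_i/m$ changes this by a factor tending to one. In the square of the inner sum, a term has mean zero if one of its summation indices differs from all other indices, including the fixed ones. Only $O(m^{|A\setminus A'|})$ terms remain, each with mean $O(m^{-2|A|})$. The display is therefore $O_p(\ell_mm^{-|A|/2})=o_p(m^{-1/2})$. □

### 3.4 Procedure to Construct a CrI

The procedure has four steps.

1. Run the pilot of Section 3.2 to obtain $J$.
2. Compute the fitted controls $\widehat{\mathbf w}_i$ from the remaining observations.
3. For $b=1,\ldots,B$, independently:
   - (a) draw $\tilde F^{(b)}$ using (5);
   - (b) run $N$ replications under $\tilde F^{(b)}$ and record their mean $\bar Y_b$.
4. Report $\mathrm{CrI}=[\bar Y_{(\lceil B\alpha/2\rceil)},\bar Y_{(\lceil B(1-\alpha/2)\rceil)}]$.

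**Theorem 1** There is a sequence $\bar n_m\to\infty$, depending only on $k$ and $T$, with the following property. Let $m\to\infty$, $n\to\infty$ with $n\le\bar n_m$, $B\to\infty$ and $N/m\to\infty$. For any $L$, take any sequence $(F,G)=(F_m,G_m)$ in $\mathscr P_L$, of arbitrary dimensions, with $\liminf V>0$. Then:

(a) The estimator is efficient:

$$\sqrt m\big(\widehat\mu-\mu(F)\big)=\frac1{\sqrt m}\sum_ih^*(\mathbf X_i)+o_p(1),\qquad \sqrt{m/V}\big(\widehat\mu-\mu(F)\big)\Rightarrow\mathrm N(0,1).$$

(b) The posterior is asymptotically normal:

$$\sup_x\Big|\mathrm P\big(\sqrt{m/V}(\mu(\tilde F)-\widehat\mu)\le x\mid\text{data},J\big)-\Phi(x)\Big|\xrightarrow{p}0.$$

(c) The CrI has asymptotically exact coverage and efficient width:

$$\mathrm P(\mu(F)\in\mathrm{CrI})\to1-\alpha,\qquad \sqrt{m/V}\,|\mathrm{CrI}|\xrightarrow{p}2\Phi^{-1}(1-\alpha/2).$$

If the sequence is only in $\mathscr Q_L$, then (a)–(c) hold with $h_{J,n}$ and $V_{J,n}$ in place of $h^*$ and $V$.

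By (3), the last statement says that without (C3) the interval remains valid and is asymptotically no wider than one based on resampling the raw data.

*Proof:* First work in the setting of Lemma 6. The functions $h_{J,n}$ have bounded moments of order $2+1/L$. By (7) and Lyapunov's theorem, the law of $\sqrt m(\widehat\mu-\mu(F))$ approaches $\mathrm N(0,V_{J,n})$ in the bounded Lipschitz metric.

Let $x_i$ be $h_{J,n}(\mathbf X_i)$ minus its sample mean. Subtracting the two versions of (7) gives

$$\sqrt m\big(\mu(\tilde F)-\widehat\mu\big)=\frac{m}{\sum_iE_i}\cdot\frac1{\sqrt m}\sum_i(E_i-1)x_i+o_p(1).$$

Here $m^{-1}\sum_ix_i^2-V_{J,n}$ and $\max_ix_i^2/m$ tend to zero in probability. By Lindeberg's theorem, the conditional law approaches $\mathrm N(0,V_{J,n})$ in the same metric, in probability.

Add three errors: the first distance, the expectation of the second, and $\mathrm E\min(1,\sqrt m|r|)$, where $r$ is the remainder in (7) for $\widehat F$. Let $\Delta_m(n,L)$ be the supremum of this sum over $\mathscr Q_L$ and regular sets with $|J|\le n+2^n$. Every sequence has a subsequence on which $|J|$ is constant and $\Lambda_J$ converges. Thus $\Delta_m(n,L)\to0$ for fixed $n$ and $L$. Choose $\bar n_m\to\infty$ so slowly that $\bar n_m=o(m)$ and $\max_{n,L\le\bar n_m}\Delta_m(n,L)\to0$.

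The selected $J$ is independent of the remaining data, and by Lemma 4 it is regular with probability tending to one. Since $V_{J,n}\ge V$ is bounded away from zero, conditioning on $J$ proves (a) and (b) with $h_{J,n}$ and $V_{J,n}$.

Because $\pi_i\le2D_i$ and the $D_i$ are independent of the data, (C2) gives

$$\mathrm E\big(\bar Y_b-\mu(\tilde F^{(b)})\big)^2\le2^TL/N=o(1/m).$$

So (b) also holds for $\bar Y_b$. These variables are conditionally independent and identically distributed. By the Dvoretzky–Kiefer–Wolfowitz inequality, the endpoints of the CrI are

$$\widehat\mu\pm\Phi^{-1}(1-\alpha/2)\sqrt{V_{J,n}/m}+o_p(m^{-1/2}).$$

This proves (c) with $V_{J,n}$.

Finally, under (C3), Lemma 4 and (3) give $\|h_{J,n}-h^*\|^2=V_{J,n}-V\to0$ in probability. This is also the conditional variance of $m^{-1/2}\sum_i(h_{J,n}-h^*)(\mathbf X_i)$ given $J$. We may therefore substitute $h^*$ and $V$. □

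### 3.5 Optimality of the CrI

A classical information bound concerns one fixed model. We now show that $V$ remains a lower bound when the dimension and the simulation change with $m$.

**Theorem 2** Let $(F_m,G_m)\in\mathscr P_L$ have efficiency bounds tending to $V_\infty$, and let $0<v<V_\infty$. Along a subsequence there are $k$-factor input models $F_{m,t}$, $t\in\mathbb R$, with $F_{m,0}=F_m$ and the following properties. For each $t$, their loadings differ from those of $F_m$ by $O(m^{-1/2})$ uniformly in $j$, and their data laws are contiguous to those under $F_m$. Every estimator $\check\mu$, even one that knows $G_m$ completely, satisfies

$$\sup_t\limsup_m\mathrm P_{F_{m,t}}\big(\sqrt m|\check\mu-\mu(F_{m,t})|>a\big)\ge2\Phi(-a/\sqrt v)\quad\text{for all }a>0. \tag{8}$$

*Proof:* Fix a finite set $J_0$, vectors $\boldsymbol\theta,\mathbf b_j$, a symmetric matrix $Q$, and smooth compactly supported functions $a_j$. Take $\mathbf b_j=0$ and $a_j=0$ outside $J_0$. For small $\tau$, replace $\boldsymbol\eta$ by $\tau\boldsymbol\theta+(\mathbf I+\tau Q)\boldsymbol\eta$, replace $\boldsymbol\lambda_j$ by $\boldsymbol\lambda_j+\tau\mathbf b_j$, and apply $x\mapsto x+\tau a_j(x)$ before $f_j$. The result $F^\tau$ is a $k$-factor input model.

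The joint likelihood ratio of the perturbed factors and inputs depends only on $\boldsymbol\xi=(\boldsymbol\eta,\mathbf e_{J_0})$. Its derivative at zero is

$$s=\boldsymbol\theta^\top\boldsymbol\eta+\boldsymbol\eta^\top Q\boldsymbol\eta-\operatorname{tr}Q+\sum_{j\in J_0}\big\{e_j\mathbf b_j^\top\boldsymbol\eta+e_ja_j(M_j)-a_j'(M_j)\big\}. \tag{9}$$

This belongs to $\mathcal S$, by Hermite expansion of the $a_j$. The second derivative is bounded by $C(1+|\boldsymbol\xi|^4)e^{C|\tau||\boldsymbol\xi|^2}$. Put $\bar s=\mathrm E[s\mid\mathbf X]$. Conditioning on $\mathbf X$ gives, uniformly in the dimension,

$$dF^\tau/dF=1+\tau\bar s+O_{L^4}(\tau^2),\qquad \mu(F^\tau)=\mu(F)+\tau\langle h^*,\bar s\rangle+O(\tau^2).$$

Set $F_{m,t}=F_m^{t/\sqrt m}$. On a subsequence where $\|\bar s\|$ and $\langle h^*,\bar s\rangle$ converge, these experiments are locally asymptotically normal. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), with loss $1\{|x|>a\}$, then gives (8) with $v$ replaced by $\lim\langle h^*,\bar s\rangle^2/\|\bar s\|^2$.

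It remains to choose the coefficients in (9), independently of $m$, so that $\limsup\|\bar s-h^*\|$ is arbitrarily small. We may allow polynomial $a_j$, because smooth cutoffs approximate their scores in $L^2$ uniformly over bounded loadings. After passing to a subsequence, there are two cases.

If $d\to\infty$, then (3) and Lemma 3 give $\|h^*-\Pi_{\mathcal S}h\|\to0$. With $g$ from Lemma 2, the score $\Pi_{\mathcal S}g$ is eventually within $2\varepsilon$ of $h^*$. Relabel $J_0$ and pass to a subsequence on which its loadings and the coefficients of this score converge. Use the limiting coefficients. Conditioning on $\mathbf X$ cannot increase the distance to $h^*$.

If $d$ is constant, we may assume that $\Lambda$ converges. By Lemma 2, $h^*$ is within $\varepsilon$ of its part of degree at most $R$. Along a subsequence, this polynomial converges. By the continuity of $\mathcal W_{[d],R}$ proved in Lemma 5, the limit is orthogonal to the limiting controls. It therefore equals $\mathrm E[s\mid\mathbf X]$ for a polynomial score $s$ at the limiting loadings. Use the coefficients of that score. □

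Our estimator is asymptotically $\mathrm N(0,V_\infty)$ under each $F_{m,t}$, by Theorem 1(a) and Le Cam's third lemma. Applying (8) to the midpoint of any competing interval gives optimality of the width. If its asymptotic coverage is at least $1-\alpha$ under all these alternatives, it cannot be shorter than our CrI by a fixed factor with probability tending to one.

## 4 ANALYTICAL STUDY

The utility cost example of Xie, Li, and Sun (2015) has one factor, common latent correlation $0.6$ and exponential marginals. Its output is a sum of products of positive inputs. After division by $d$, it belongs to a single class $\mathscr P_L$ for all even $d\ge4$, by Lemma 1.

To measure the gain from the model, consider a sequence in $\mathscr P_L$ with $d\to\infty$ in which no single input matters, meaning that $\max_j\|h-\mathrm E_jh\|\to0$. The set $J_0$ in Lemma 2 is then eventually empty. Lemma 3 and (2) give

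$$V=|\mathrm Eh\boldsymbol\eta|^2+\tfrac12\|\mathrm Eh\boldsymbol\eta\boldsymbol\eta^\top\|_F^2+o(1). \tag{10}$$

To first order, not knowing $d$ marginals and $dk$ loadings thus costs the same as not knowing the mean and covariance of $k$ observed Gaussian factors.

For a concrete case, take $T=1$ and the series system

$$X_j=\sqrt{0.6}\,\eta+\sqrt{0.4}\,e_j,\qquad G=1\Big\{\max_jX_j>\sqrt{0.8\log d}+\sqrt{0.6}\,z\Big\}. \tag{11}$$

Since $\max_je_j-\sqrt{2\log d}\to0$ in probability, $G-1\{\eta>z\}\to0$ in $L^2$. By (10), $V\to\phi(z)^2(1+z^2/2)$. The limiting variance for the raw data is $\Phi(z)\Phi(-z)$. The ratio is about $15$ at failure probability $10^{-3}$ and is unbounded as $z\to\infty$.

Theorem 1 applies to (11) at every rate of growth of $d$. Empirical marginals fail already at a polynomial rate.

**Proposition 1** In (11), let $z=0$ and $d=m^3$. Let $F^{\mathrm{emp}}$ combine the empirical marginals with the true Gaussian copula. Then $\mu(F)\to1/2$, whereas $\mu(F^{\mathrm{emp}})\to1$ in probability.

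*Proof:* The first limit was shown above. Put $a=\sqrt{2\log m}$. The largest factor in the sample is $(1+o_p(1))a$. Given the factors, the inputs in that row exceed the threshold independently, each with probability

$$m^{-(\sqrt3-\sqrt{1.5})^2+o_p(1)}.$$

As $(\sqrt3-\sqrt{1.5})^2<0.26$, at least $m^{2.7}$ columns contain an exceedance with probability tending to one.

Under $F^{\mathrm{emp}}$, such a column returns its sample maximum whenever its latent normal exceeds $a$, since $\Phi(-a)<1/m$. The maximum of the latent normals over these columns is at least $\sqrt{0.4\cdot2.7}\,a-O_p(1)$. This exceeds $a$ with probability tending to one. □

We next show that the lower bound on factor strength in (C1) cannot be omitted.

**Proposition 2** Let $T=1$, $k=2$ and $G=1\{X_1>0\}$. No estimator satisfies $\sqrt{m/V}(\check\mu-\mu(F))\Rightarrow\mathrm N(0,1)$ along every sequence of input models with $|\boldsymbol\lambda_j|\le2$, $\lambda_{j1}\ge1/2$ and $\liminf V>0$.

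*Proof:* Let $c_r$ be the Hermite coefficients of $1\{z>0\}$. Integration by parts gives $\langle H_{r+1}(Z_1),s_{1r}\rangle=\sqrt{(r+1)\psi_1}$. Hence, if $\mu(F)\to1/2$ and $\psi_1\to\psi$,

$$V^\circ\to\nu(\psi)=c_1^2+c_2^2+\sum_{r\ge2}c_{r+1}^2\frac{(r+1)\psi}{1+r\psi}.$$

This function is strictly increasing because $c_3\ne0$.

Start from the one-factor model $X_j=\eta_1+e_j$ with $d=m^7$. By Lemma 3, its bound tends to $\nu(1/2)$. Take the models $F_{m,t}$ from Theorem 2, with $\nu(1/4)<v<\nu(1/2)$. For signs $\sigma_j\in\{-1,1\}$, define $F^\sigma_{m,t}$ by the replacements

$$e_1\mapsto(\eta_2+e_1)/\sqrt2,\qquad e_j\mapsto e_j+\sigma_jd^{-1/3}\eta_2\quad(j\ge2).$$

These leave $\mu$ unchanged. After $M_1$ is rescaled by $\sqrt2$, we have two-factor models that satisfy the loading bounds for large $m$, with $\psi_1\to1/4$.

Draw the signs independently and uniformly. With probability tending to one, $|\sum_j\sigma_j|\le d^{2/3}$. Uniformly over such signs, the smallest eigenvalue of $\Lambda^\top\Lambda$ is $(1+o(1))d^{1/3}$. Lemmas 1 and 3 then give $V\to\nu(1/4)$.

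Now condition on all factors and the first data column, and average over the signs. Each remaining latent column is an equal mixture of two shifts, by $\pm\boldsymbol\theta$, of its Gaussian law under $F_{m,t}$. Here $\boldsymbol\theta=d^{-1/3}(\eta_{i2})_{i\le m}$. The conditional chi-square divergence is

$$(\cosh|\boldsymbol\theta|^2)^{d-1}-1\le e^{d|\boldsymbol\theta|^4/2}-1\xrightarrow{p}0,$$

because $m^2d^{-1/3}\to0$. The averaged data law therefore approaches the data law under $F_{m,t}$ in total variation.

An estimator with the stated property would consequently satisfy $\sqrt m(\check\mu-\mu(F_{m,t}))\Rightarrow\mathrm N(0,\nu(1/4))$ under every $F_{m,t}$. This contradicts (8). □

## 5 CONCLUSION

For Gaussian copula input models with strong factors, marginal and dependence uncertainty can be quantified together, with asymptotically exact coverage and optimal width, however fast the dimension grows. Given the moment and nondegeneracy conditions, this holds for every simulation of fixed run length and bounded total influence. That class includes all monotone simulations when one factor direction raises all inputs at a rate bounded below.

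The results are asymptotic. We do not give an explicit tuning sequence or a rate of convergence, and we have not studied finite sample performance. Growing run lengths and an unknown number of factors remain open.
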